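# The optimal rate of deflated fixed-point iterations with a small non-invariant trouble space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflated Fixed-Point Iterations (DFPI) alternate a Richardson step with a projection on a trouble space, and their rate is known when that space is invariant. We determine the best rate when the space is arbitrary but small compared with the number $N$ of unknowns. We consider static, complex trouble spaces and uniformly bounded iteration matrices that converge in $*$-moments, as they always do along a subsequence. The answer is a number $r_*$ defined by the logarithmic potential of the Brown measure. For all $r>r_*$ and $\varepsilon>0$, an orthogonal projection on at most $\varepsilon N$ vectors gives, for large $N$, the error bound $Cr^k$ with $C$ independent of $N$. No uniformly bounded projectors of rank $o(N)$ achieve a rate below $r_*$. Normality is not assumed, and $r_*$ can vanish even when nearly all modes are unstable. As a consequence, a fraction $\varepsilon$ of trouble vectors suffices to bound the non-normal transient of any matrix of given norm independently of its size. These are existence results, and the constants are not explicit.

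*Keywords:* Fixed-point iterations, deflation, non-normal matrices, compressions, Brown measure

*MSC:* 65F10, 15A18, 31A05

## 1. Introduction

Discretized transport problems lead to large non-symmetric systems $Ax=b$. Richardson iterations with a preconditioner $P$ can fail on them in two ways. The matrix $G=\mathrm{Id}-P^{-1}A$ may have eigenvalues outside the unit disc, possibly a fixed proportion of them. It may also have a small spectral radius while its powers grow for a number of steps that increases with the mesh.

Deflation treats a *trouble space* $\mathbf Z$ by projection and iterates on a complement. Kalfoun, Pierrot and Cagnol [1] gathered many such methods, including RPM [2], in the DFPI framework. They prove that an invariant $\mathbf Z$ replaces $\dim\mathbf Z$ eigenvalues by zero and leaves the others in place, whatever the projector. Their experiments lead them to conclude that the non-invariant part of a trouble space brings no benefit. A small invariant space, however, does not in general repair either failure above. This suggests a question: *what is the best rate that a small trouble space can deliver, uniformly in the size of the system, if it need not be invariant?*

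The closest optimality result we know is that of Krzysik, Southworth and Wimmer [3]. For diagonalizable problems, eigenvector spaces minimize the one-step norm of a two-level method, in norms that make the eigenvectors orthogonal. This does not determine the rate over many steps. For moving windows, Lerman and Zhang [4] bound the rate by the numerical radius.

With a static space and an orthogonal projector, the question concerns the compressions of $G$. Their spectra are characterized for Hermitian matrices by Fan and Pall [5], and for normal matrices in codimension one by Malamud [6]. Partial results in higher codimension are given in [6, 7], and random compressions are studied in [8]. It is classical that deleting a few rows and columns of a circulant can move its whole spectrum [9].

In this article, we answer the question for general bounded sequences of matrices. We use the Brown measure [10], a regularization theorem of Śniady [11] and a theorem of Poletsky on analytic discs [12]. The main difficulty is that neither $G$ nor the inner product may be modified. Only a subspace is chosen, and the estimates must not depend on $N$.

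Section 2 defines the critical rate. Section 3 states the main results, proves the lower bound and develops two tools. The trouble space is constructed in Section 4, and Section 5 treats model cases. The construction for diagonal matrices is given in Appendix A.

## 2. Formulation of the problem

### 2.1. Main formulation

Let $Q$ be a projector onto $\mathbf Z\subset\mathbb C^N$. One DFPI step [1, Eq. (4)] multiplies the error by

$$E(Q)=G(\mathrm{Id}-Q).$$

An inner product is prescribed, and all norms and adjoints refer to it. We write $E_{\mathbf Z}$ for $E(Q)$ when $Q$ is the orthogonal projector onto $\mathbf Z$.

This covers both least-squares projections of [1], which are computable from the residual. For the norm $\|P^{-1}Ae\|_2$, the operator $G$ is unitarily equivalent to $\mathrm{Id}-P^{-1}A$ with the Euclidean norm. For the norm $\|Ae\|_2$, it is unitarily equivalent to $\mathrm{Id}-AP^{-1}$. Trouble vectors may be complex even if the system is real.

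A *compression* of $G$ is a matrix $T=V^*GV$ with $V^*V=\mathrm{Id}$. Its *codimension* is the order of $G$ minus that of $T$. If $\mathbf Z$ is the orthogonal complement of the range of $V$, then

$$E_{\mathbf Z}^{\,k}=GVT^{k-1}V^*,\qquad k\ge1. \tag{1}$$

It is therefore enough to construct compressions with decaying powers. We write $\rho$ for the spectral radius, $\|\cdot\|_F$ for the Frobenius norm and $\mathbb D(c,t)$ for a closed disc. The following standard facts will be used.

* **(F1)** A compression of a compression is a compression. Compressing each diagonal block of a block upper triangular matrix gives a block upper triangular compression of the whole matrix.
* **(F2)** A Schur form exists for every ordering of the eigenvalues. The resolvent of any of its diagonal blocks is a submatrix of the full resolvent.
* **(F3)** Let a block triangular contraction have $q$ diagonal blocks, whose resolvents at $z$ have norm at most $C$. Then its own resolvent has norm at most $\sum_{i<q}C(2C)^i$, by a finite Neumann series.
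* **(F4)** If $M$ has order at most $n$ and norm at most $R$, and $\delta>0$, there is $Y$ with $\|Y\|\le1$, $\|Y^{-1}\|\le\kappa(n,R,\delta)$ and $\|YMY^{-1}\|\le\rho(M)+\delta$. It is obtained by scaling a Schur form.

### 2.2. Brown measure and critical rate

Let $G_N\in\mathbb C^{N\times N}$, where $N$ runs through an infinite set of integers. We call the sequence *regular* if it is bounded in norm and converges in $*$-moments, that is, if $N^{-1}\operatorname{tr}w(G_N,G_N^*)$ converges for every word $w$. Every bounded sequence has a regular subsequence.

For $\eta>0$ and a compactly supported positive measure $\mu$, put

$$\ell_\eta(M)=\tfrac12\log\det(M^*M+\eta^2),\qquad U_\mu(z)=\int\log|z-\lambda|\,d\mu(\lambda).$$

For a regular sequence, $N^{-1}\ell_\eta(z-G_N)$ converges locally uniformly to a continuous function $U^\eta(z)$. As $\eta\downarrow0$, these functions decrease to $U_\mu$ for a unique probability measure $\mu$, the *Brown measure* [10]. It is supported in $\mathbb D(0,\sup\|G_N\|)$. For normal matrices it is the limit of the eigenvalue distributions.

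For compactly supported positive measures of equal mass, write $\nu\preceq\mu$ if $U_\nu\le U_\mu$ on $\mathbb C$. The *critical rate* is

$$r_*(\mu)=\inf\{r\ge0:\ \text{some }\nu\preceq\mu\text{ is supported in }\mathbb D(0,r)\}. \tag{2}$$

We use basic potential theory [13], in particular the identity

$$\operatorname*{mean}_{|z-c|=t}U_\mu(z)=\int\log\max(t,|\lambda-c|)\,d\mu(\lambda). \tag{3}$$

**Lemma 1.** *Let $\nu\preceq\mu$.*

*(a) The potentials coincide on the unbounded component of $\mathbb C\setminus\operatorname{supp}\mu$. This component has no $\nu$-mass, and $\int\lambda^kd\nu=\int\lambda^kd\mu$ for all $k\ge0$.*

*(b) If $u$ is subharmonic on a convex open set containing $\operatorname{supp}\mu$, then $\int u\,d\nu\le\int u\,d\mu$.*

*(c) $\nu(\{c\})\ge\mu(\{c\})$ for every $c$.*

PROOF. (a) Off $\operatorname{supp}\mu$, the function $U_\mu-U_\nu$ is nonnegative and superharmonic. It is harmonic at infinity with value zero, so it vanishes on the unbounded component by the minimum principle. Its Laplacian and its expansion at infinity give the other claims.

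(b) On a smaller convex neighbourhood, $u=U_\sigma+h$ with $\sigma\ge0$ and $h$ harmonic. Fubini's theorem gives the inequality for $U_\sigma$. Part (a) and Runge's theorem give equality for $h$.

(c) Divide (3) by $\log t<0$ and let $t\to0$. □

## 3. Convergence with a small trouble space

### 3.1. Main results

**Theorem 1.** *Let $(G_N)$ be a regular sequence with Brown measure $\mu$, and let $r_*=r_*(\mu)$.*

*(i) For all $r>r_*$ and $\varepsilon>0$ there is $C$ such that, for all large $N$, some $\mathbf Z\subset\mathbb C^N$ with $\dim\mathbf Z\le\varepsilon N$ satisfies*

$$\|E_{\mathbf Z}^{\,k}\|\le Cr^k\qquad\text{for all }k\ge0.$$

*(ii) For all $r<r_*$ and $R\ge1$ there is $\varepsilon>0$ such that, for all large $N$, every projector $Q$ of rank at most $\varepsilon N$ and norm at most $R$ satisfies $\rho(E(Q))>r$.*

Letting $\varepsilon\to0$ and $r\to r_*$ slowly gives trouble spaces of dimension $o(N)$ with $\rho(E_{\mathbf Z})\to r_*$. By (ii), bounded oblique projectors do no better. This is a counterpart, for optimal non-invariant spaces, of the independence from the projector proved in [1].

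The second result concerns a single matrix and involves no limit.

**Theorem 2.** *For all $\varepsilon,\delta>0$ and $R\ge1$ there are $C,\gamma>0$ with the following property. Let $N\ge1$, let $G\in\mathbb C^{N\times N}$ satisfy $\|G\|\le R$, and let $Q$ be a projector of rank at most $\gamma N$ and norm at most $R$. Then some $\mathbf Z\subset\mathbb C^N$ with $\dim\mathbf Z\le\varepsilon N$ satisfies*

$$\|E_{\mathbf Z}^{\,k}\|\le C\big(\rho(E(Q))+\delta\big)^k\qquad\text{for all }k\ge0.$$

*In particular, taking $Q=0$, the bound $C(\rho(G)+\delta)^k$ is attainable with $C$ depending only on $\varepsilon,\delta,R$.*

**Remark 1.** Invariant spaces do not suffice in Theorem 2. If $G$ is twice a nilpotent Jordan block, an invariant space of dimension $m$ leaves $\|E_{\mathbf Z}^{\,k}\|\ge2^k$ for all $k<N-m$.

Both theorems are unaffected by rescaling, so **we assume $\|G_N\|\le1$ in the proof of Theorem 1**. We also fix a translate of the dyadic grids of $\mathbb C$ whose lines, in every generation, have no $\mu$-mass. A *square* is an open square of one of these grids.

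### 3.2. The lower bound

**Lemma 2.** *If $\operatorname{rank}(M'-M)\le m$, where $m$ is at most the order of $M$, and $\|M'\|\le R$, then*

$$\log|\det M'|\le\ell_\eta(M)+m\log(R/\eta).$$

PROOF. The singular values, in decreasing order, satisfy $s_{j+m}(M')\le s_j(M)$. Bound the first $m$ singular values of $M'$ by $R$. Each of the $m$ unused factors $(s_j(M)^2+\eta^2)^{1/2}$ is at least $\eta$. □

**Proposition 1.** *Let $Q_N$ be uniformly bounded projectors of rank $o(N)$. Every weak limit point $\nu$ of the eigenvalue distributions of $E(Q_N)$ satisfies $\nu\preceq\mu$.*

PROOF. Apply Lemma 2 to $z-G_N$ and $z-E(Q_N)$. Divide by $N$, average over $|z-c|=t$ and pass to the limit using (3). This gives

$$U_\nu(c)\le\operatorname*{mean}_{|z-c|=t}U_\nu\le\operatorname*{mean}_{|z-c|=t}U^\eta.$$

Let $t\to0$ and then $\eta\to0$. □

PROOF OF THEOREM 1(ii). Otherwise, along a subsequence, there are bounded projectors of rank $o(N)$ with $\rho(E(Q_N))\le r$. Proposition 1 gives a measure $\nu\preceq\mu$ supported in $\mathbb D(0,r)$, contrary to (2). □

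### 3.3. Robustness

The next lemma turns information on one power of a matrix into a bound on all powers of a compression.

**Lemma 3.** *Let $\|T\|\le R$, $r>0$ and $k\ge1$. Suppose that at most $m$ singular values of $T^k$ exceed $r^k/2$. Then $T$ has a compression $T'$ of codimension at most $m$ such that*

$$\|T'^j\|\le\sqrt c\,r^j\quad(j\ge0),\qquad c=2\sum_{i=0}^{k-1}(R/r)^{2i}.$$

PROOF. Rescale so that $r=1$, and let $f(x)=\min(x,c)$. The map $H\mapsto f(\mathrm{Id}+T^*HT)$ sends the compact convex set $\{\mathrm{Id}\le H\le c\,\mathrm{Id}\}$ continuously into itself. By Brouwer's theorem it has a fixed point $H$.

Put $M=\mathrm{Id}+T^*HT$, so that $H=f(M)\le M$. Repeated substitution gives

$$M\le\sum_{i<k}T^{*i}T^i+T^{*k}HT^k\le\tfrac c2\,\mathrm{Id}+c\,T^{*k}T^k.$$

Hence at most $m$ eigenvalues of $M$ exceed $3c/4$. Let $\Pi$ be the spectral projector of $M$ for the eigenvalues smaller than $c$. Its range has codimension at most $m$, it commutes with $H$, and $H=M$ on its range. For $y$ in that range,

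$$\langle H\Pi Ty,\Pi Ty\rangle\le\langle HTy,Ty\rangle\le\langle My,y\rangle=\langle Hy,y\rangle.$$

The compression to this range is thus a contraction in the $H$-norm, and $\mathrm{Id}\le H\le c\,\mathrm{Id}$. □

**Corollary 1.** *Let $T,\tilde T$ be contractions with $\|\tilde T^k\|\le r^k/4$. Then $T$ has a compression $T'$ of codimension at most $16k^2r^{-2k}\|T-\tilde T\|_F^2$ with $\|T'^j\|\le C(k,r)\,r^j$ for all $j$.*

PROOF. We have $\|T^k-\tilde T^k\|_F\le k\|T-\tilde T\|_F$. Moreover, $s_j(T^k)>r^k/2$ forces $s_j(T^k-\tilde T^k)>r^k/4$. Count these indices and apply Lemma 3. □

### 3.4. Localization of the resolvent

The next result is a matrix counterpart of the decomposition of Haagerup and Schultz [14], who also relate the growth of powers to the Brown measure. We give a direct proof.

**Proposition 2.** *Suppose that the eigenvalue distributions of the regular sequence $G_N$ converge to its Brown measure $\mu$. Let $O_1,\dots,O_J$ be the squares of positive mass in one generation, let $O$ be their union, and let $\varepsilon>0$. There is $C_1$ such that, for large $N$, some compression $T$ of $G_N$ has at least $(1-\varepsilon)N\mu(O_j)$ eigenvalues in each $O_j$ and satisfies*

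$$\operatorname{Sp}(T)\subset O,\qquad\|(z-T)^{-1}\|\le C_1\quad(z\notin O). \tag{4}$$

PROOF. We first show that a matrix $X$ of order $d$ and norm at most $R$ satisfies

$$\sum_i\log\big(1+s_i(X^k)\big)\le k\operatorname*{mean}_{|\omega|=1}\ell_\eta(\omega-X)+d\log\frac{1+R}{\eta}. \tag{5}$$

Let $\Gamma$ be the cyclic shift of order $k$ and put $M=\mathrm{Id}-\Gamma\otimes X$. Diagonalizing $\Gamma$ gives $\ell_\eta(M)=\sum_{\omega^k=1}\ell_\eta(\omega-X)$. Choose a unitary $V$ for which $VX^k$ is positive semidefinite, and replace one block $X$ by $-VX$. The new matrix $M'$ has norm at most $1+R$, differs from $M$ by rank at most $d$, and has determinant $\det(\mathrm{Id}+VX^k)$. Apply Lemma 2 and average over the rotations $e^{i\theta}X$ to obtain (5).

Now take a finer generation of squares, of diameter $t$. Call such a square *inner* if its centre $c$ satisfies $\mathbb D(c,3t)\subset O$. For small $t$, the inner squares carry at least a fraction $1-\varepsilon/2$ of the mass of each $O_j$. Form a Schur decomposition of $G_N$ with one diagonal block for each inner square, and discard the block of the remaining eigenvalues.

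Let $T_c$ be the block of the inner square centred at $c$, let $d$ be its order, and put $X=(T_c-c)/t$. For invertible $M$,

$$\ell_\eta(M)-\log|\det M|=\tfrac12\sum_i\log\big(1+\eta^2s_i(M^{-1})^2\big).$$

By (F2), this quantity is no larger for $z-T_c$ than for $z-G_N$. The mean of $\log|\det(z-T_c)|$ on $|z-c|=t$ equals $d\log t$. Consequently,

$$\operatorname*{mean}_{|\omega|=1}\ell_{\eta/t}(\omega-X)\le\operatorname*{mean}_{|z-c|=t}\big[\ell_\eta(z-G_N)-\log|\det(z-G_N)|\big].$$

By (3) and the hypothesis, the right side divided by $N$ tends to the circle mean $\beta(\eta)$ of $U^\eta-U_\mu$. Monotone convergence gives $\beta(\eta)\to0$ as $\eta\to0$.

Let $m$ be the number of singular values of $X^k$ above $2^{k-1}$. By (5), for $k\ge2$,

$$\limsup_N\frac mN\le\frac{k\beta(\eta)+C(\eta,t)}{(k-1)\log2}.$$

This is arbitrarily small if $\eta$ is small and then $k$ is large. Lemma 3 with $r=2$ therefore gives a compression $T_c'$, of codimension an arbitrarily small multiple of $N$, such that $\|(T_c'-c)^j\|\le C(2t)^j$ with $C$ independent of $N$.

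The spectrum of $T'_c$ lies in $\mathbb D(c,2t)$, hence in the square $O_j$ containing $c$. Its resolvent is bounded by $C/t$ off $O$. The number of inner squares does not depend on $N$, so (F1) and (F3) conclude the proof. □

## 4. Construction of the trouble space

### 4.1. Diagonal matrices

The order $\preceq$ enters the construction only through the following result.

**Proposition 3.** *Let $\mu$ be a probability measure on $\mathbb D(0,1)$, $r>r_*(\mu)$ and $\varepsilon>0$. There are an integer $n_0$ and a generation of squares, whose members of positive mass are denoted $S_1,\dots,S_p$, with the following property. For real $n\ge n_0$, every diagonal matrix with at least $n\mu(S_l)$ entries in each $S_l$ has a compression of order at least $(1-\varepsilon)n$ that is a direct sum of blocks of order at most $n_0$ and spectral radius at most $r$.*

The proof is given in Appendix A.

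### 4.2. Diagonal scaling

**Lemma 4.** *Let $O_1,\dots,O_J$ be squares of one generation, with centres $c_j$ and diameter at most $\tau$. There is an integer $L=L(J,\tau,C_1)$ such that every contraction $M$ satisfying (4) has, in some orthonormal basis,*

$$\|DMD^{-1}-\Lambda\|\le3\tau.$$

*Here $D$ is diagonal with entries in $\{2^0,\dots,2^L\}$, and $\Lambda$ is diagonal with as many entries $c_j$ as $M$ has eigenvalues in $O_j$.*

PROOF. Take a Schur form with one diagonal block $M_j$ for each square, and put $K_j=(M_j-c_j)/\tau$. Cauchy's formula on $\partial O_j$ and (F2) give $\|K_j^k\|\le C_22^{-k}$. Following Rota [15], set $H_j=\sum_{k\ge0}K_j^{*k}K_j^k$. Then

$$\mathrm{Id}\le H_j\le C_3^2\,\mathrm{Id},\qquad\|H_j^{1/2}K_jH_j^{-1/2}\|\le1,$$

where $C_2,C_3$ depend only on $\tau$ and $C_1$.

Diagonalize $H_j^{1/2}$ and round its eigenvalues down to powers of two. The resulting matrix $D_j$ satisfies $\|D_j(M_j-c_j)D_j^{-1}\|\le2\tau$. Take $D=\bigoplus_j2^{sj}D_j$. Each block of $DMD^{-1}$ above the diagonal has norm at most $C_32^{-s}$. It remains to choose a positive integer $s$ with $J^2C_32^{-s}\le\tau$. □

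A compression of $\Lambda$ can be transferred to $M$ if it respects the eigenspaces of $D$. In Lemma 4, however, each eigenspace may contain a single value $c_j$, whereas Proposition 3 needs all of them in the right proportions. We remove this obstacle first for direct sums, whose summands can be rescaled independently. We then show that every triangular matrix is close to a direct sum at some scale.

### 4.3. Proof of Theorem 1(i)

Put $\delta=(r-r_*)/6$ and $r_i=r_*+i\delta$. We may assume $\varepsilon<1/5$, and it suffices to reach codimension $5\varepsilon N$.

*Step 1: regularization.* Śniady [11, Theorem 7] proves that a regular sequence admits matrices $\tilde G_N$, with $\|\tilde G_N-G_N\|\to0$, whose eigenvalue distributions converge to the Brown measure. (Sizes missing from our sequence can be filled by direct sums of smaller terms, padded with $o(N)$ zeros.) After multiplication by $1+o(1)$, the $\tilde G_N$ are contractions.

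Suppose that $\|(V^*\tilde G_NV)^j\|\le Cr_5^j$ for all $j$, with $C$ independent of $N$. Fix $j_0$ with $Cr_5^{j_0}<r^{j_0}$. For large $N$ we get $\|(V^*G_NV)^{j_0}\|\le r^{j_0}$, and the theorem follows from (1). We may thus assume that the eigenvalue distributions of $G_N$ converge to $\mu$, and aim at the rate $r_5$.

*Step 2: constants.* Apply Proposition 3 with $r_1$ and $\varepsilon$, obtaining $n_0$ and the squares $S_l$. Let $\kappa=\kappa(n_0,2,\delta)$ be as in (F4), and put $\tau=\min(1,\delta/(3\kappa))$.

Let $O_1,\dots,O_J$ be the squares of positive mass in a generation that refines the $S_l$ and has diameter at most $\tau$. Their centres have modulus at most $2$. Proposition 2, with $\varepsilon/2$, gives a compression $T$ and a constant $C_1$. Lemma 4 then gives $L$. Choose positive integers $W,B,k$ such that

$$W>L/\varepsilon,\qquad B>JW^3/\varepsilon^2,\qquad\kappa\,2^Wr_3^k\le r_4^k/4.$$

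None of these constants depends on $N$.

*Step 3: direct sums.* Let $M=M_1\oplus\dots\oplus M_B$, where each $M_b$ is a contraction satisfying (4) with exactly $g_j\ge g\mu(O_j)$ eigenvalues in $O_j$. We claim that, if $(1-\varepsilon)Bg/W\ge n_0$, some compression $M'$ of $M$ satisfies

$$\operatorname{order}(M')\ge(1-\varepsilon)^3Bg,\qquad\|M'^k\|\le r_4^k/4. \tag{6}$$

Apply Lemma 4 to each $M_b$, obtaining $D_b$ and $\Lambda_b$. Choose independent uniform integers $w_b\in\{0,\dots,W-1\}$, and put

$$D=\bigoplus_b2^{w_b}D_b,\qquad\Lambda=\bigoplus_b\Lambda_b.$$

For every choice of the $w_b$, we have $\|DMD^{-1}-\Lambda\|\le3\tau$.

Fix $j$ and an integer $w$ with $L\le w<W$. The number of basis vectors on which $D=2^w$ and $\Lambda=c_j$ is a sum of $B$ independent variables in $[0,g_j]$, each of mean $g_j/W$. By Chebyshev's inequality, it is below $(1-\varepsilon)Bg_j/W$ with probability at most $W^2/(\varepsilon^2B)$. There are at most $JW$ pairs $(j,w)$, so we can fix the $w_b$ so that this happens for none of them.

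On each of these $W-L$ eigenspaces of $D$, apply Proposition 3 to $\Lambda$ with $n=(1-\varepsilon)Bg/W$. Let $V$ be the direct sum of the resulting isometries and put $M'=V^*MV$. Its order is at least $(W-L)(1-\varepsilon)n\ge(1-\varepsilon)^3Bg$.

By construction, $DV=VD'$ for a positive diagonal matrix $D'$ of condition number at most $2^W$. Hence

$$\|D'M'D'^{-1}-V^*\Lambda V\|=\|V^*(DMD^{-1}-\Lambda)V\|\le3\tau.$$

Apply (F4) to the blocks of $V^*\Lambda V$ and let $Y$ be the direct sum of the similarities. Then

$$\|(YD')M'(YD')^{-1}\|\le r_2+3\tau\kappa\le r_3.$$

Thus $\|M'^k\|\le\kappa2^Wr_3^k$, which proves (6).

*Step 4: choice of a scale.* Fix an integer $h\ge16k^2r_4^{-2k}/\varepsilon$, and put

$$f_j=\lceil(1-\varepsilon)N\mu(O_j)B^{-h}\rceil.$$

For large $N$, the matrix $T$ has at least $B^hf_j$ eigenvalues in $O_j$. Choose a Schur form that begins with $B^h$ consecutive groups, each containing exactly $f_j$ eigenvalues in $O_j$ for every $j$. Discard the rest, and still call the result $T$. By (F2), all its diagonal blocks satisfy (4).

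For $0\le i\le h$, let $T^{(i)}$ be the block diagonal part of $T$ for the partition into $B^i$ equal consecutive intervals. (Such truncations along a flag also appear in [16].) The differences $T^{(i)}-T^{(i+1)}$ occupy disjoint sets of entries, and $\|T\|_F^2\le N$. Hence some $i<h$ satisfies

$$\|T^{(i)}-T^{(i+1)}\|_F^2\le N/h. \tag{7}$$

Let $T_a$, $1\le a\le B^i$, be the diagonal blocks of $T^{(i)}$, and let $\hat T_a$ be the corresponding blocks of $T^{(i+1)}$. Each $\hat T_a$ is a direct sum as in Step 3, with $g=(1-\varepsilon)NB^{-i-1}$, and $g\to\infty$ with $N$. Step 3 gives isometries $V_a$ for which $V_a^*\hat T_aV_a$ satisfies (6). Their ranks add up to at least $(1-\varepsilon)^4N$.

Apply Corollary 1 to each pair $V_a^*T_aV_a$, $V_a^*\hat T_aV_a$, with the rate $r_4$. By (7), the total additional codimension is at most $16k^2r_4^{-2k}N/h\le\varepsilon N$.

By (F1), we obtain a block upper triangular compression of $G_N$ of order at least $(1-5\varepsilon)N$. It has at most $B^h$ diagonal blocks, whose $j$-th powers are bounded by $C(k,r_4)r_4^j$. By (F3), its resolvent on $|z|=r_5$ is bounded independently of $N$. Cauchy's formula bounds its powers by $Cr_5^j$, as required in Step 1. □

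### 4.4. Proof of Theorem 2

Suppose that the statement fails. For every $n$, take a counterexample $(G^{(n)},Q^{(n)})$ of order $N_n$ with $C=n$ and $\gamma=1/n$.

If $N_n$ is bounded along a subsequence, then $Q^{(n)}=0$ for large $n$ in that subsequence. By (F4), the space $\mathbf Z=\{0\}$ then works with a bounded constant, a contradiction.

Otherwise, extract a regular subsequence along which $\rho(E(Q^{(n)}))$ converges to some $\rho_\infty$. Theorem 1(ii) gives $r_*\le\rho_\infty$. Theorem 1(i) with $r=\rho_\infty+\delta/2$ again provides a bounded constant, a contradiction. □

## 5. Model cases

### 5.1. Evaluation of the critical rate

**Proposition 4.** *Let $(G_N)$ be regular with Brown measure $\mu$.*

*(a) We have $\sup_{k\ge1}\left|\int\lambda^kd\mu\right|^{1/k}\le r_*\le\max_{\operatorname{supp}\mu}|\lambda|$.*

*(b) If $\operatorname{supp}\mu$ has empty interior and connected complement, the second inequality is an equality.*

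*(c) If the eigenvalue distributions converge to a measure invariant under rotations about $c$, then $r_*=|c|$.*

PROOF. Part (a) follows from Lemma 1(a) and $\mu\preceq\mu$.

In case (b), any $\nu\preceq\mu$ is carried by $\operatorname{supp}\mu$ and has the same moments as $\mu$. By Lavrentiev's theorem, polynomials are dense in the continuous functions on such a set. Hence $\nu=\mu$.

In case (c), the limit $\nu$ satisfies $\delta_c\preceq\nu$ by (3), and $\nu\preceq\mu$ by Proposition 1 with $Q_N=0$. Thus $r_*\le|c|$. The first moment of $\mu$ is $c$, so (a) gives equality. □

For Hermitian matrices, (b) shows that deflating outlying eigenvectors is asymptotically optimal among trouble spaces of dimension $o(N)$. This agrees with the conclusion of [1].

Case (c) is very different. Let $G_N=RX_N/\sqrt N$ with $R>1$, where $X_N$ has independent standard complex Gaussian entries. Almost surely the norms are bounded, and the eigenvalues become uniform on $\mathbb D(0,R)$ [17]. An invariant trouble space needs $(1-R^{-2}+o(1))N$ vectors merely to obtain convergence. Yet $r_*=0$ along every regular subsequence, so $o(N)$ non-invariant vectors make the spectral radius tend to zero.

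### 5.2. Convection–diffusion

Consider Jacobi iterations on a periodic grid for

$$(2+\sigma)u_j-(1+\mathrm{Pe})u_{j-1}-(1-\mathrm{Pe})u_{j+1}=b_j,\qquad\sigma>0,\quad\mathrm{Pe}>1.$$

The iteration matrix is circulant, and $\mu$ is the distribution of $2(\cos\theta-i\,\mathrm{Pe}\sin\theta)/(2+\sigma)$ for uniform $\theta$. Invariant spaces of dimension $o(N)$ leave the limiting rate at $2\,\mathrm{Pe}/(2+\sigma)$, whereas

$$r_*=\frac{2\sqrt{\mathrm{Pe}^2-1}}{2+\sigma}.$$

Indeed, $\int\lambda^{2k}d\mu=\binom{2k}k(1-\mathrm{Pe}^2)^k(2+\sigma)^{-2k}$, so Proposition 4(a) gives the lower bound. Deleting one grid point leaves a tridiagonal Toeplitz matrix with spectral radius below the displayed value. Theorem 1(ii) then gives the upper bound.

### 5.3. Size of the constant

The constant in Theorem 1 does not depend on $N$, but it can be forced to grow quickly as $\varepsilon\to0$. This follows from the usual perturbation determinant argument.

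**Proposition 5.** *Let $\|G\|\le1$ and suppose that $\|E_{\mathbf Z}^{\,k}\|\le Cr^k$ for all $k\ge0$. For $s>r$, the eigenvalues of $G$ satisfy*

$$\sum_i\log^+\frac{|\lambda_i|}s\le\dim\mathbf Z\cdot\log\Big(1+\frac C{s-r}\Big).$$

PROOF. Let $Q$ be the orthogonal projector onto $\mathbf Z$. For $|z|=s$,

$$\det(z-G)=\det(z-E_{\mathbf Z})\det\big(\mathrm{Id}-(z-E_{\mathbf Z})^{-1}GQ\big).$$

The last factor has modulus at most $(1+C/(s-r))^{\dim\mathbf Z}$. Take logarithms and use (3). □

If a fixed proportion of the eigenvalues stays at a positive distance from $\mathbb D(0,r)$, then $\log C$ must therefore grow at least like $1/\varepsilon$. This order is attained for the cyclic shift. When $q$ divides $N$, deflating every $q$-th coordinate gives $E_{\mathbf Z}^{\,q}=0$, so $C=r^{-q}$ works for $0<r<1$.

## 6. Conclusion

For regular sequences of iteration matrices, the best rate of DFPI with a vanishing fraction of static trouble vectors and bounded projectors is the critical rate (2). Orthogonal projections approach it, with constants independent of the size of the system once the fraction is fixed. Non-invariant vectors can thus stabilize far more modes than their number, and they can remove transients that small invariant spaces cannot.

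We have not treated real trouble spaces, nor determined the optimal rate at a fixed positive ratio $\dim\mathbf Z/N$. The construction also uses the whole matrix. Whether a recruitment strategy based on the iterates can approach $r_*$ remains open.

## Appendix A. Compressions of diagonal matrices

We first construct diagonal matrices that have good compressions. We then show how to produce them exactly from the available entries.

We use the following theorem of Poletsky [12]. Let $f$ be bounded and continuous on a domain $\Omega'\subset\mathbb C$, and put

$$u(z)=\inf_\psi\ \operatorname*{mean}_{|\omega|=1}f(\psi(\omega)),$$

where $\psi$ is holomorphic near the closed unit disc, maps it into $\Omega'$, and satisfies $\psi(0)=z$. Then $u$ is subharmonic and $u\le f$. By uniform approximation, polynomials $\psi$ suffice. The approximation of measures deduced from it below is of the kind proved by Bu and Schachermayer [18].

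**Lemma 5.** *Let $\nu\preceq\mu$ be probability measures with $\operatorname{supp}\nu\subset\mathbb D(0,r_0)$. Let $\Omega'\supset\operatorname{supp}\mu$ be bounded, open and convex, and let $\varepsilon>0$. Then $\mu$ is a weak limit of empirical measures of lists $z_1,\dots,z_k\in\Omega'$ for which $\operatorname{diag}(z_i)$ has a compression of order at least $(1-\varepsilon)k$ and spectral radius at most $r_0$.*

PROOF. Consider the polynomials $\psi$ that map $\mathbb D(0,1)$ into $\Omega'$ and satisfy $|\psi(0)|\le r_0$. We claim that $\mu$ lies in the closed convex hull of the images, under these polynomials, of the uniform measure on the unit circle.

Otherwise, the Hahn–Banach theorem gives a real continuous $f$ on $\overline{\Omega'}$ with $\int f\,d\mu<0$, whose integral against each image is nonnegative. Its envelope $u$ is nonnegative on $\operatorname{supp}\nu$. Lemma 1(b) yields the contradiction

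$$0\le\int u\,d\nu\le\int u\,d\mu\le\int f\,d\mu.$$

Let $\Gamma$ be the cyclic shift $e_i\mapsto e_{i+1}$ of order $q>\deg\psi$. The normal matrix $\psi(\Gamma)$ has the eigenvalues $\psi(\omega)$, $\omega^q=1$. Its compression to the first $q-\deg\psi$ coordinates is lower triangular with diagonal $\psi(0)$. Take $q$ large, and realize rational convex combinations by direct sums. □

**Lemma 6.** *Given $K\in\mathbb N$ and $\sigma,t>0$, the following holds for all sufficiently small $\theta>0$. Let $\lambda_1,\dots,\lambda_q$, with $q\le K$, and $a_1,a_2,a_3$ lie in $\mathbb D(0,2)$. Suppose that $|\lambda_i-\lambda_j|\ge\sigma$ for $i\ne j$, and that the triangle $a_1a_2a_3$ contains $\mathbb D(\xi,2t)$. Then, for any $\xi_i\in\mathbb D(\xi,t)$, the matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_q,a_1,a_2,a_3)$ has a compression of order $q$ with eigenvalues $(1-\theta)\lambda_i+\theta\xi_i$.*

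PROOF. Write $\Lambda=\operatorname{diag}(\lambda_i)$ and $A_0=\operatorname{diag}(a_i)$. For $\zeta\in\mathbb D(\xi,2t)^q$, let the $i$-th column of $X\in\mathbb R^{3\times q}$ consist of the square roots of the barycentric coordinates of $\zeta_i$. The compression to the graph $\{(x,\sqrt\theta Xx)\}$ is similar to

$$(\mathrm{Id}+\theta X^*X)^{-1}(\Lambda+\theta X^*A_0X)=\Lambda+\theta(X^*A_0X-X^*X\Lambda)+O(\theta^2).$$

The first-order term has diagonal entries $\zeta_i-\lambda_i$. Since the $\lambda_i$ are separated, the eigenvalues are

$$(1-\theta)\lambda_i+\theta\zeta_i+\theta^2e_i(\zeta),$$

where the $e_i$ are continuous and bounded in terms of $K$ and $\sigma$. For small $\theta$, the map $\zeta\mapsto(\xi_i-\theta e_i(\zeta))_i$ sends $\mathbb D(\xi,2t)^q$ into itself. A fixed point gives the required compression. □

PROOF OF PROPOSITION 3. Choose $r_0<r$ and $\nu\preceq\mu$ supported in $\mathbb D(0,r_0)$. It suffices to obtain the order $(1-5\varepsilon)n$. Assume first that $\mu$ has no atoms and is not carried by a line.

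*Parameters.* Choose $a_1,a_2,a_3\in\operatorname{supp}\mu$ whose triangle contains a disc $\mathbb D(\xi,3t)$. Choose $K$ with

$$\varepsilon K\mu(\mathbb D(a_i,t/2))\ge2,\qquad i=1,2,3.$$

Only countably many lines have positive mass, so some orthogonal projection $\pi:\mathbb C\to\mathbb R$ maps $\mu$ to a measure without atoms. Choose $\sigma>0$ so that this measure gives mass at most $1/(2K)$ to every interval of length $2\sigma$.

Take $\theta\le\min(1/2,r-r_0)$ small enough for Lemma 6, and such that $\eta:=\theta t\le\sigma/2$. Let $S_1,\dots,S_p$ be the squares of positive mass in a generation of diameter at most $\eta$. Let $\Omega$ be the convex hull of $\operatorname{supp}\mu$, let $\Omega'$ be its open $\eta$-neighbourhood, and put $\varphi(z)=(1-\theta)z+\theta\xi$. Two properties follow.

* **(P1)** If $|\lambda-z|\le\eta$, then $\varphi(z)=(1-\theta)\lambda+\theta\xi'$ for some $\xi'\in\mathbb D(\xi,t)$.
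* **(P2)** If $z\in\Omega'$, then $\varphi(z)$ is a compression of order one of any diagonal matrix with one entry in each $S_l$.

The first is immediate. For the second, note that

$$\mathbb D(\varphi(z),\eta)\subset(1-\theta)\Omega+\theta\,\mathbb D(\xi,2t)\subset\Omega.$$

Every point of $\operatorname{supp}\mu$ is within $\eta$ of one of the entries. Comparing support functions shows that $\varphi(z)$ lies in their convex hull, which is the numerical range of the matrix.

*A reference list.* Put $\gamma=\frac\varepsilon2\min_l\mu(S_l)$. By Lemma 5, there is a list $z_1,\dots,z_k\in\Omega'$, with the compression stated there, such that:

* each $S_l$ contains at least $(1-\gamma)k\mu(S_l)$ of its points;
* each interval of length $2\sigma$ contains at most $k/K$ of the values $\pi(z_i)$.

The second condition can be met because distribution functions converge uniformly to a continuous limit. Repeating the list, we may assume that $K$ divides $k$ and that $\gamma k\ge p$. Sort it by increasing $\pi(z_i)$.

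Call $\lfloor(1-\gamma)k\mu(S_l)\rfloor$ of the points in each $S_l$ *ordinary*. The other points, at most $2\gamma k$ in number, are *exceptional*.

*One block.* Form an array with $K$ rows and $k$ columns. Give position $(i,j)$ the label $z_{j+ik/K}$, with indices modulo $k$. Each row contains the whole list. Two labels in one column have indices differing by at least $k/K$, so they are more than $2\sigma$ apart.

Assign distinct diagonal positions of the given matrix as follows.

* A position with an ordinary label receives one entry from the square of that label.
* A position with an exceptional label receives one entry from every $S_l$.
* Each column receives three more entries, the $i$-th from a square that meets $\mathbb D(a_i,t/2)$.

The first two rules use at most $Kk\mu(S_l)$ and $\varepsilon Kk\mu(S_l)$ entries of $S_l$, respectively. For the third, allow $\lfloor\varepsilon Kk\mu(S_l)\rfloor$ entries from each square. The three families of squares are disjoint, and each then provides at least $2k-p\ge k$ entries. The array thus uses at most $(1+2\varepsilon)Kk\mu(S_l)$ entries of $S_l$.

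In each column, the entries at ordinary positions are $\sigma$-separated. The three extra entries are within $t$ of the $a_i$, so their triangle contains $\mathbb D(\xi,2t)$. By Lemma 6, (P1) and (P2), the diagonal matrix assigned to the column has a compression of order $K$ whose eigenvalues are exactly the images of its labels under $\varphi$. Put this compression in Schur form, in the order of the rows.

Take the direct sum over the columns and list the basis vectors row by row. The result is block upper triangular. Each of its $K$ diagonal blocks equals $\operatorname{diag}(\varphi(z_i))$ up to a permutation. Compression commutes with the affine map $\varphi$. Hence Lemma 5 and (F1) give a compression of order between $(1-\varepsilon)Kk$ and $Kk$, with spectral radius at most $(1-\theta)r_0+\theta\le r$.

The entries suffice for $\lfloor n/((1+2\varepsilon)Kk)\rfloor$ disjoint arrays. For large $n$, the direct sum of their blocks has order at least $(1-4\varepsilon)n$.

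*General measures.* Write $\mu=\mu_a+\mu_c$, where $\mu_a$ is the atomic part. By Lemma 1(c), $\nu\ge\mu_a$. Thus $\mu_a$ is supported in $\mathbb D(0,r_0)$, and $\nu-\mu_a\preceq\mu_c$.

If $\mu_c$ is zero or carried by a line, Lemma 1(a) shows that the potentials of $\nu-\mu_a$ and $\mu_c$ agree almost everywhere. Then $\mu=\nu$, and it suffices to keep the entries in the squares of positive mass, in a generation of diameter at most $r-r_0$.

Otherwise, use the generation of squares constructed above for the normalized measure $\mu_c$. Its diameter is at most $r-r_0$. In each square $S$, keep $\lfloor n\mu_a(S)\rfloor$ entries as blocks of order one. They have modulus at most $r$. At least $n\mu_c(S)$ entries remain in $S$, and the preceding construction applies to them. For large $n$, the total order is at least $(1-5\varepsilon)n$. □
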